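# Sharp Bounds on the False Discovery Rate of the Iterative Plug-in Method under Positive Regression Dependence

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The iterative plug-in method repeats the Benjamini–Hochberg procedure, each time estimating the proportion $a$ of false nulls by the proportion last rejected. It was proposed, on the basis of simulations, for dependent test statistics. We prove that under positive regression dependence its false discovery rate (FDR) at nominal level $\alpha$ is at most $\min\{1-a,\ \alpha(1+\sqrt a)^2\}$, for any number of tests. The bound is approached for every $a$ and $\alpha$ in $(0,1)$ as the number of tests grows. Under the same assumption, the worst-case FDR of the Gavrilov–Benjamini–Sarkar procedure is exactly $4\alpha/(1+\sqrt\alpha)^2$. For the plug-in method stopped at the second step, with $\alpha\le1/2$, it lies between $4\alpha/3$ and $1.382\alpha$. Finally, for one-sided normal tests with any common correlation in $(0,1)$, the two-stage procedure of Benjamini, Krieger and Yekutieli fails to control the FDR at all sufficiently small levels.

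*Key words:* adaptive procedure, false discovery rate, multiple testing, positive regression dependence, proportion of false nulls

## 1. Introduction and motivation

The procedure of Benjamini & Hochberg (1995) gains power when it is given an estimate of the proportion of false nulls. Under dependence the gain can cost FDR control: a cluster of small null $p$-values inflates the estimate, and so raises the cut-off at the worst moment.

Farcomeni (2007) observed this breakdown for several estimators, and proposed to estimate the number of false nulls by the number of rejections, iterating until the two agree. In his simulations with positively correlated normal statistics, this method kept the FDR below the nominal level even when the correlation was strong. He pointed out that it came with no guarantee.

We determine how robust the method is. Under positive regression dependence it inflates the nominal level by a factor of at most $(1+\sqrt a)^2$. This factor cannot be lowered, except where the bound $1-a$ takes over. At level 0.05 the worst-case FDR is 0.087 when a tenth of the nulls are false, and 0.146 when half are.

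We also treat two related procedures that are valid under independence, those of Gavrilov *et al.* (2009) and Benjamini *et al.* (2006). We find the worst case of the first exactly, and that of the second to within four per cent.

Section 1.1 defines the procedures and reviews earlier work, and section 2 gives the assumptions. The worst-case results are in section 3, and section 4 deals with normal statistics. Proofs are in the appendices.

### 1.1. Background

There are $m$ null hypotheses with $p$-values $p=(p_1,\dots,p_m)$, whose empirical distribution function is $\hat G$. Of these hypotheses, $M_0\ge1$ are true and $M_1$ are false. We put $a=M_1/m$ and $\pi_0=1-a$. In statements about $m\to\infty$, $a$ denotes the limit of $M_1/m$.

For a set $A$ of hypotheses, let $V(A)$ be the number of true nulls in $A$, and let $\mathrm{FDP}(A)=V(A)/\max(|A|,1)$. The FDR of a procedure is the expected FDP of its rejection set. Throughout, $0<\alpha<1$.

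**BH.** At level $\ell\in(0,1]$, let $R(\ell)$ be the largest $j$ with $p_{(j)}\le\ell j/m$, or zero if there is none. Reject $A(\ell)=\{i:p_i\le\ell R(\ell)/m\}$, a set of size $R(\ell)$.

**Iterative plug-in.** At step $k$ reject $A(L_k)$, where
$$
L_1=\alpha,\qquad R_k=R(L_k),\qquad L_{k+1}=\min\Big\{1,\ \frac{\alpha}{1-R_k/m}\Big\}. \tag{1}
$$
The cap is harmless, since BH at level one rejects everything. The sequence $L_k$ is non-decreasing and eventually constant, with final value $L_\infty$. We write $\mathrm{FDR}_k$ for the FDR at step $k$. The method of Farcomeni (2007, section 4.2) is the case $k=\infty$.

**BKY.** The two-stage procedure of Benjamini *et al.* (2006) at nominal level $q$ is the case $k=2$, with $\alpha=q/(1+q)$.

**Step-down.** Given $0<\tau_1\le\dots\le\tau_m\le1$, reject the $R$ smallest $p$-values, where $R$ is the largest $j\ge0$ such that $p_{(i)}\le\tau_i$ for all $i\le j$. The GBS procedure of Gavrilov *et al.* (2009) uses $\tau_i=i\alpha/\{m+1-i(1-\alpha)\}$.

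Under independence, BKY and GBS control the FDR at their nominal levels. Also under independence, Neuvial (2008) relates the fixed points of iterated two-stage procedures to one-stage procedures.

#### 1.1.1. Dependent test statistics

Benjamini & Yekutieli (2001) prove that BH has FDR at most $\pi_0\ell$ under positive regression dependence. For BKY and GBS under positive dependence, the original papers give simulation evidence. Heesen & Janssen (2015) give FDR inequalities under several dependence models.

The closest guarantee we know of is due to Blanchard & Roquain (2009). Using Markov's inequality, they construct two-stage procedures that are valid under positive regression dependence. With their suggested tuning for a target FDR of $q$, the stages run at levels $q/4$ and $q/2$, the latter multiplied by an estimate of $1/\pi_0$. Their theorem does not cover (1).

They also examine perfectly dependent $p$-values, which show that a plug-in method need not have FDR of order $\alpha$ at all. Suppose all nulls are true and share one $p$-value. The estimator of Storey (2002) with tuning parameter $s$ then equals one with probability $s$, so the FDR is at least $s$ for every $\alpha$.

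Finner *et al.* (2007) study BH for equicorrelated normal statistics by conditioning on the common factor and setting the non-null $p$-values to zero. We use both devices. Dobriban (2026) and Lei (2026) show that BH itself can fail for correlated normal statistics when positive regression dependence does not hold. In all our examples BH is valid, and the failure comes from estimating $a$.

## 2. Assumptions on the dependence

The $p$-values of true nulls are uniform on $(0,1)$. No assumption is made on the marginal distributions of the others.

### 2.1. Positive regression dependence

**Definition 1 (PRDS)**
*The vector $p$ is PRDS if, for each true null $i$ and each increasing measurable set $D\subseteq[0,1]^m$, the function $u\mapsto\Pr(p\in D\mid p_i=u)$ is non-decreasing.*

One-sided $p$-values from normal statistics with non-negative correlations are PRDS (Benjamini & Yekutieli, 2001). This covers the exponential covariance kernel with which Farcomeni (2007) tested the iterative method.

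By the *worst-case FDR* of a procedure we mean the supremum of its FDR over all $m$ and all PRDS vectors.

### 2.2. A two-state model

**Definition 2 (Two-state model)**
*Let $0<\lambda<1$ and let $E$ be an event of probability $\lambda$. Given $E$, the null $p$-values are independent and uniform on $(0,\lambda)$. Given its complement, they are independent and uniform on $(\lambda,1)$. The non-null $p$-values are zero.*

Each null $p$-value is uniform on $(0,1)$. Given $p_i=u$, the law of the other coordinates depends only on whether $u<\lambda$, and is stochastically larger when $u>\lambda$. Hence the model is PRDS.

## 3. The FDR of the iterative plug-in method under dependence

Our main result is the following.

**Theorem 1**
*If $p$ is PRDS, then for every $m$ and every $k\in\{1,2,\dots,\infty\}$,*
$$
\mathrm{FDR}_k\le\min\{1-a,\ \alpha(1+\sqrt a)^2\}. \tag{2}
$$
*Conversely, let $a\in(0,1)$ and $\varepsilon>0$. There is a two-state model in which $\liminf_{m\to\infty}\mathrm{FDR}_\infty$ exceeds the right-hand side of (2) minus $\varepsilon$.*

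The proof is in appendix A. The idea is to stop the iteration at the level $\alpha/(1-\sqrt a)$. The iteration can pass this level only if BH there rejects more than a proportion $\sqrt a$ of the hypotheses. Many of those rejections must be false, so later steps can increase the FDP only by a bounded factor.

The two terms in (2) are equal when $\sqrt a=(1-\alpha)/(1+\alpha)$. This gives the following.

**Corollary 1**
*Under PRDS, the worst-case FDR of the iterative plug-in method is $4\alpha/(1+\alpha)^2$.*

For fixed $a$ and small $\alpha$, the inflation in theorem 1 is due to dependence. With the same non-null $p$-values and independent nulls, the limiting FDR is at most $\alpha+O(\alpha^2)$; see the end of appendix A.

### 3.1. Step-down procedures

The same idea applies to step-down procedures.

**Theorem 2**
*Let $p$ be PRDS. Any step-down procedure with $\tau_i/i$ non-decreasing satisfies*
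$$
\mathrm{FDR}\le\frac{M_0^2}{m}\ \min_{M_1<n\le m}\frac{\tau_n}{n-M_1}. \tag{3}
$$
*In particular, for every $m$ the FDR of GBS is at most*
$$
B(a)=\begin{cases}\alpha\left(\dfrac{1-a}{1-\sqrt{a(1-\alpha)}}\right)^2&\text{if }a\le1-\alpha,\\[3mm]1-a&\text{if }a>1-\alpha.\end{cases} \tag{4}
$$
*For each $a\in(0,1)$, two-state models approach $B(a)$ as $m\to\infty$. The worst-case FDR of GBS is $4\alpha/(1+\sqrt\alpha)^2$.*

The proof is in appendix B. Since $4\alpha/(1+\sqrt\alpha)^2>\alpha$, GBS fails to control the FDR under PRDS at every level. Table 1 gives some values.

**Table 1.** *Supremum of the FDR over $m$ and over PRDS vectors, at nominal level 0.05*

| | $a=0.1$ | $a=0.5$ | $a=0.9$ | Any $a$ |
|---|---|---|---|---|
| BH | 0.0450 | 0.0250 | 0.0050 | 0.0500 |
| GBS | 0.0846 | 0.1294 | 0.0881 | 0.1336 |
| Iterative plug-in | 0.0866 | 0.1457 | 0.1000 | 0.1814 |

### 3.2. Stopping at the second step

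Stopping after two steps removes most of the inflation, though not all of it.

**Theorem 3**
*If $p$ is PRDS, then for every $m$,*
$$
\mathrm{FDR}_2\le\frac{5-\sqrt5}{2}\,\alpha<1.382\,\alpha .
$$
*If $\alpha\le1/2$, the worst-case value of $\mathrm{FDR}_2$ is at least $4\alpha/3$.*

The proof is in appendix C. We have not closed the gap between the two constants, nor found the worst case for finite $k\ge3$.

**Corollary 2**
*Under PRDS, the worst-case FDR of BKY at nominal level $q\in(0,1)$ lies between $\frac43\,q/(1+q)$ and $1.382\,q/(1+q)$. In particular, BKY fails to control the FDR under PRDS for every $q<1/3$. The two-step method with $\alpha=0.72\,q$ does control it at level $q$.*

For $q=0.05$ the worst case of BKY is between 0.063 and 0.066.

The corrected two-step method always rejects at least as much as the procedure of Blanchard & Roquain (2009) described in section 1.1.1. Its first level is $0.72q$ instead of $q/4$. When the first step rejects a proportion $x$, its second level is $0.72q/(1-x)$, while theirs is at most $0.5q/(1-x)$. Its second level reaches $q$ when $x=0.28$, whereas theirs needs $x=0.625$.

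## 4. Equicorrelated normal test statistics

The two-state model is built to be extreme. We now show that FDR control also fails in the standard model of positive correlation. Let
$$
p_i=1-\Phi\big(\mu H_i+\sqrt\rho\,Z+\sqrt{1-\rho}\,Z_i\big), \tag{5}
$$
where $H_i$ indicates a false null, $0<\rho<1$, and $Z,Z_1,Z_2,\dots$ are independent standard normal variables. The value $\mu=\infty$ means that the non-null $p$-values are zero.

Put $t_0=\alpha a/(1-a)$. For two distinct true nulls $i$ and $j$, put $D(\alpha)=\Pr(p_j\le t_0\mid p_i\le t_0)$.

**Theorem 4**
*Fix $a,\rho\in(0,1)$ and $k\in\{2,3,\dots,\infty\}$, and let $\mu=\infty$ in (5). As $\alpha\to0$, both $\liminf_{m}\mathrm{FDR}_k$ and $\limsup_{m}\mathrm{FDR}_k$ are of the form*
$$
\alpha\,\big[1+\{C_k+o(1)\}D(\alpha)\big],\qquad C_k=\frac{1}{1+\rho}\Big(b_k-\rho\,\frac{1-a}{a}\Big),
$$
*where $b_2=(1-a)^{1/(1+\rho)}$ and $b_k=1$ for $k\ge3$. Moreover, $D(\alpha)=\alpha^{(1-\rho)/(1+\rho)+o(1)}$.*

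The proof is in appendix D. Thus, with very strong signals, many tests and a small level, the iterative method is liberal if the odds $a/(1-a)$ exceed the correlation $\rho$. It is conservative if they are below it. Simulations with few false nulls and strong correlation may therefore miss the failure.

**Corollary 3**
*Let $a,\rho\in(0,1)$ satisfy $a>\rho(1-a)^{\rho/(1+\rho)}$, as holds whenever $a\ge\rho$. For every sufficiently small $q$ and all sufficiently large $m$ (depending on $q$), there is a finite $\mu$ for which BKY at nominal level $q$ has FDR greater than $q$ in model (5) with $M_1=\lfloor am\rfloor$.*

*Proof.* The condition says that $C_2>0$. With $\alpha=q/(1+q)$ we have $q=o\{D(\alpha)\}$. Theorem 4 therefore gives $\liminf_m\mathrm{FDR}_2>q$ for small $q$ and $\mu=\infty$. Now fix $m$ and let $\mu\to\infty$. With probability tending to one, all non-null $p$-values fall below $\alpha/m$, and the rejections are then the same as for $\mu=\infty$. ∎

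The relative excess in theorem 4 vanishes with $\alpha$, and the corollary makes no claim about a particular level such as 0.05. It does rule out a general validity theorem for BKY with positively correlated normal statistics.

## Appendix A

### Proof of theorem 1

Call a statistic $S=S(p)$, possibly vector valued, *monotone* if it takes finitely many values and each of its coordinates is non-increasing in each $p_j$. A *path* is a left-continuous, coordinatewise non-increasing step function from $(0,1]$ to the range of $S$.

**Lemma 1**
*Let $p$ be PRDS, $S$ monotone and $i$ a true null. Let $w(u,s)\ge0$ be a step function of $u$ for each $s$. Then*
$$
E\,w(p_i,S)\le\sup_{\text{paths }s(\cdot)}\int_0^1w\{u,s(u)\}\,du .
$$

*Proof.* Split $(0,1]$ into consecutive intervals $I_1,\dots,I_N$, open on the left, on whose interiors all the functions $w(\cdot,s)$ are constant. Let $\nu_n$ be the law of $S$ given $p_i\in I_n$. By PRDS, $\nu_n(U)\ge\nu_{n+1}(U)$ for every increasing set $U$.

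By the theorem of Strassen (1965), two laws ordered in this way have a coupling in which the first variable dominates the second. Joining these couplings in a Markov chain gives $S_1\ge\dots\ge S_N$ with $S_n\sim\nu_n$. The random path equal to $S_n$ on $I_n$ has expected integral $E\,w(p_i,S)$. ∎

For a number $t$, write $V(t)$ for the number of true nulls with $p_i\le t$. Let $T\ge0$ be monotone. Along a path, the set $\{u:u\le T(u)\}$ is either empty or an interval $(0,u^*]$ on which $T\ge u^*$. Lemma 1 thus gives
$$
E\{V(T)/T\}\le M_0, \tag{6}
$$
where the ratio is zero if $T=0$. This inequality is known (Benjamini & Yekutieli, 2001; Blanchard & Roquain, 2008). The full lemma is needed in appendix C.

Put $\Gamma(\ell)=\mathrm{FDP}\{A(\ell)\}$. If $L\in(0,1]$ is monotone, so is $T=LR(L)/m$, and $\Gamma(L)/L=V(T)/(mT)$. Hence
$$
E\{\Gamma(L)/L\}\le\pi_0. \tag{7}
$$

The second lemma is deterministic.

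**Lemma 2**
*If $A\subseteq A'$ are sets of hypotheses, then*
$$
\frac{|A|-M_1}{M_0}\,\mathrm{FDP}(A')\le\frac{V(A)}m .
$$

*Proof.* We may assume $|A|>M_1$. Put $Y=m-|A|$ and $V=V(A)$. The set $A'$ has at most $m$ elements, of which at least $|A|-V$ are false nulls. Therefore $\mathrm{FDP}(A')\le(V+Y)/m$.

Also $V\ge|A|-M_1=M_0-Y>0$, so $(M_0-Y)/M_0\le V/(V+Y)$. Multiplying the two inequalities gives the claim. ∎

*Upper bound.* By induction in (1), every $L_k$ is monotone, and so is $L_\infty$. Fix $k$ and write $L=L_k$. As $L\le1$, (7) gives $\mathrm{FDR}_k\le\pi_0$.

Next fix $r\in(a,1)$ and put $\ell=\alpha/(1-r)$. If $L>\ell$, then $R(\ell)>mr$. Indeed, if $R(\ell)\le mr$, then $L_j\le\ell$ implies $L_{j+1}\le\ell$, and we have $L_1\le\ell$.

On the event $\{L>\ell\}$, lemma 2 applied to $A(\ell)\subseteq A(L)$ therefore yields
$$
\Gamma(L)\le\frac{\pi_0R(\ell)}{R(\ell)-M_1}\,\Gamma(\ell)\le\frac{\pi_0r}{r-a}\,\Gamma(\ell).
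$$
Since $\pi_0r\ge r-a$, we obtain on the whole sample space
$$
\Gamma(L)\le\frac{\pi_0r}{r-a}\,\Gamma(L\wedge\ell)\le\frac{\pi_0r\ell}{r-a}\cdot\frac{\Gamma(L\wedge\ell)}{L\wedge\ell}.
$$
The level $L\wedge\ell$ is monotone, so (7) gives
$$
\mathrm{FDR}_k\le\frac{\alpha\pi_0^2\,r}{(r-a)(1-r)} .
$$
Now
$$
\frac{(r-a)(1-r)}r=1+a-r-\frac ar\le(1-\sqrt a)^2, \tag{8}
$$
with equality at $r=\sqrt a$. This choice of $r$ gives (2). If $a=0$, let $r\downarrow0$.

*Lower bound.* Take the two-state model with $\lambda<\min\{1,\alpha(1+\sqrt a)^2/\pi_0\}$, and work on $E$. By the Glivenko–Cantelli theorem, almost surely
$$
\sup_{0\le t\le\lambda}\big|\hat G(t)-a-\pi_0t/\lambda\big|\to0. \tag{9}
$$
If $L_\infty\ge\lambda$, every hypothesis is rejected.

Suppose instead that $L_\infty<\lambda$ for infinitely many $m$. For these $m$, the proportion $r=R(L_\infty)/m\ge M_1/m$ satisfies $L_\infty=\alpha/(1-r)$ and $r=\hat G(L_\infty r)$. By (9),
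$$
\frac{(r-a)(1-r)}r=\frac{\pi_0\alpha}\lambda+o(1).
$$
This contradicts (8), because $\pi_0\alpha/\lambda>(1-\sqrt a)^2$.

So on $E$ all hypotheses are eventually rejected, and $\liminf_m\mathrm{FDR}_\infty\ge\lambda\pi_0$. Letting $\lambda$ increase to its upper limit completes the proof. ∎

*Remark.* Suppose the nulls are independent and the non-null $p$-values are zero. Then (9) holds with $\lambda=1$, so $R(\ell)/m\to a/(1-\pi_0\ell)$. The iteration therefore eventually stays below any $\ell$ with $\pi_0\ell(1-\ell)/(1-\pi_0\ell)>\alpha$. For fixed $a$ and small $\alpha$ there is such an $\ell$ of size $\alpha/\pi_0+O(\alpha^2)$. By (7), $\limsup_m\mathrm{FDR}_\infty\le\alpha+O(\alpha^2)$.

## Appendix B

### Proof of theorem 2

The number $R$ of rejections is monotone. With $\tau_0=0$, the rejection set is $\{i:p_i\le\tau_R\}$. Fix $n$ with $M_1<n\le m$ and put $T=\tau_{R\wedge n}$.

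If $1\le R\le n$, then
$$
\mathrm{FDP}=\frac{\tau_R}{R}\,\frac{V(T)}T\le\frac{\tau_n}n\,\frac{V(T)}T .
$$
If $R>n$, the set $\{i:p_i\le\tau_n\}$ has at least $n$ elements and is contained in the rejection set. Lemma 2 gives
$$
\mathrm{FDP}\le\frac{M_0\tau_n}{m(n-M_1)}\,\frac{V(T)}T .
$$
Since $m(n-M_1)\le nM_0$, the second bound holds in both cases. Now (6) gives (3).

For GBS, let $\tau(r)=\alpha r/\{1-(1-\alpha)r\}$. Given $r\in(a,1]$, take $n=\lceil mr\rceil$. Then $1-M_1/n\ge1-a/r$ and $m+1-n(1-\alpha)\ge m\{1-(1-\alpha)r\}$. Hence (3) gives
$$
\mathrm{FDR}\le\frac{\pi_0^2\,\tau(r)}{r-a}=\frac{\alpha\pi_0^2}{1+a(1-\alpha)-(1-\alpha)r-a/r}.
$$
The right-hand side is smallest at $r=\min[1,\{a/(1-\alpha)\}^{1/2}]$, where it equals $B(a)$. If $a=0$, let $r\downarrow0$.

For sharpness, let $a\in(0,1)$ and take the two-state model with $\lambda<B(a)/\pi_0\le1$. The continuous function $\tau(r)-\lambda(r-a)/\pi_0$ is positive on $[a,1]$, and so is bounded away from zero there. On $E$, almost surely and uniformly in $n>M_1$,
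$$
p_{(n)}=\lambda(n/m-a)/\pi_0+o(1),\qquad\tau_n=\tau(n/m)+o(1).
$$
Thus all hypotheses are eventually rejected on $E$, and $\liminf_m\mathrm{FDR}\ge\lambda\pi_0$.

It remains to maximize $B$. Put $K=2/(1+\sqrt\alpha)$, so that $K-1=K^2(1-\alpha)/4$. Then
$$
K\{1-\sqrt{a(1-\alpha)}\}-(1-a)=\big(\sqrt a-\tfrac12K\sqrt{1-\alpha}\big)^2\ge0 .
$$
So $B(a)\le\alpha K^2$ for $a\le1-\alpha$, with equality at $a=(1-\alpha)/(1+\sqrt\alpha)^2$. For $a>1-\alpha$ we have $B(a)<\alpha<\alpha K^2$. ∎

## Appendix C

### Proof of theorem 3

*Upper bound.* We bound the FDP by a sum of weights, one for each true null, and then apply lemma 1. Put
$$
\theta=\frac{\sqrt5-1}2,\qquad d=\theta\pi_0,\qquad c=\frac\alpha{\pi_0},\qquad r_j=\frac{R_j}m,\qquad z=\max\Big\{1,\frac{\pi_0}{1-r_1}\Big\}.
$$
On $[1,\infty]$ define the decreasing functions
$$
g(z)=\frac{1-d}{z-d},\qquad h(z)=\frac z{z-d}.
$$
Functions of $z$ are defined at $z=\infty$ by their limits. Note that $g\le1\le h$, that $zg(z)\le1$, and that $1-g(z)=h(z)(1-1/z)$.

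Lemma 2, applied to $A(L_1)\subseteq A(L_2)$, gives $(1-1/z)\Gamma(L_2)\le V(\alpha r_1)/m$. Also $L_2\le cz$. Therefore
$$
\Gamma(L_2)\le g(z)\Gamma(L_2)+h(z)\frac{V(\alpha r_1)}m\le\frac1m\sum_{i\text{ null}}w(p_i;r_1,r_2),
$$
where
$$
w(u;r_1,r_2)=\frac{g(z)}{r_2}\,1\{u\le czr_2\}+h(z)\,1\{u\le\alpha r_1\}.
$$
The first term is zero if $r_2=0$.

The statistic $(r_1,r_2)$ is monotone, $\pi_0c=\alpha$ and $2-\theta=(5-\sqrt5)/2$. By lemma 1 it is enough to show that, along every path,
$$
I:=\frac1c\int_0^1w\{u;r_1(u),r_2(u)\}\,du\le2-\theta. \tag{10}
$$

Along a path, $r_1$, $r_2$ and $z$ are non-increasing. The sets $\{u\le\alpha r_1(u)\}$ and $\{u\le cz(u)r_2(u)\}$ are therefore intervals $(0,cu_1]$ and $(0,cu_2]$. We have $u_1\le u_2$, because $\alpha r_1\le czr_2$.

If $u_2=0$, then $I=0$. Otherwise put $z_2=z(cu_2)$ and $r=r_2(cu_2)\in(0,1]$, so that $u_2\le z_2r$. If $u_1=0$, then $I\le z_2g(z_2)\le1$.

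Suppose now that $u_1>0$, and put
$$
z_1=z(cu_1)\ge z_2,\qquad x=\pi_0/z_1\in[0,1],\qquad s=\pi_0(1-x).
$$
The definition of $z$ gives $u_1\le\pi_0r_1(cu_1)\le s$. By monotonicity,
$$
\begin{aligned}
I&\le u_1\Big\{\frac{g(z_1)}r+h(z_1)\Big\}+(u_2-u_1)\frac{g(z_2)}r\\
&\le z_2g(z_2)+u_1\{h(z_1)+g(z_1)-g(z_2)\}\\
&\le s\{h(z_1)+g(z_1)\}+(z_2-s)g(z_2).
\end{aligned}
$$
The second line uses $u_2\le z_2r$, $g(z_1)\le g(z_2)$ and $r\le1$. The third uses $u_1\le s$ and $h\ge1\ge g$. Observe that
$$
(z-s)g(z)=(1-d)\Big(1+\frac{d-s}{z-d}\Big).
$$

If $s\le d$, this function of $z$ is non-increasing, so we may replace $z_2$ by 1. Since $h(z)+g(z)=1+1/(z-d)$, we get
$$
I\le1+\frac s{z_1-d}=1+\frac{x(1-x)}{1-\theta x}\le1+\theta^2=2-\theta .
$$
Here we used the identity $\theta^2(1-\theta x)-x(1-x)=(x-\theta)^2$.

If $s>d$, the function is increasing, so we may replace $z_2$ by $z_1$. In this case $0<s-d=\pi_0(1-x-\theta)\le1-x-\theta$. Hence
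$$
I\le h(z_1)(1+s-d)\le\frac{2-\theta-x}{1-\theta x}\le2-\theta,
$$
because $\theta(2-\theta)\le1$. This proves (10).

*Lower bound.* Take the two-state model with $a=1/3$ and $\alpha<\lambda<2\alpha\le1$. On $E$, the identity $r_1=\hat G(\alpha r_1)$ and (9) give
$$
r_1\to\frac1{3-2\alpha/\lambda}>\frac12 .
$$
So eventually $L_2\ge2\alpha>\lambda$, and the second step rejects everything. Thus $\liminf_m\mathrm{FDR}_2\ge2\lambda/3$. Let $\lambda\uparrow2\alpha$. ∎

## Appendix D

### Proof of theorem 4

Put $\gamma=1/(1+\rho)$ and $x_t=\Phi^{-1}(1-t)$. Given $Z$, the null $p$-values are independent, with distribution function
$$
f(t)=\Phi(\zeta_t),\qquad\zeta_t=\frac{\sqrt\rho\,Z-x_t}{\sqrt{1-\rho}} .
$$
Take $\alpha$ small, and write
$$
J=[\alpha a,\ 2\alpha/\pi_0],\qquad x=x_{t_0},\qquad f_0=f(t_0),\qquad\eta=f(2\alpha/\pi_0).
$$
Then $Ef_0=t_0$ and $Ef_0^2=t_0D(\alpha)$. As $\alpha\to0$, we have $x\to\infty$ and $x_t=x+o(1)$ uniformly on $J$. Constants $C$ depend only on $a$ and $\rho$.

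*Step 1: the limit in $m$.* Condition on $Z$ and suppose $\eta<1/2$. Almost surely, the empirical distribution function of the nulls converges uniformly to $f$. In particular, $\hat G(2\alpha/\pi_0)<1-\pi_0/2$ for large $m$. By induction in (1), all levels are then at most $2\alpha/\pi_0$.

Let $T_j=L_jR_j/m$, and let $y_j$ be the proportion of true nulls rejected at step $j$. Pass to any subsequence along which these quantities converge for $j\le k$. For $k=\infty$ we use only the final values, and read $y_{k-1}$ as $y_k$. The limits satisfy $T_j\in J$, $y_j=f(T_j)\le\eta$, and
$$
T_1=\pi_0t_0\Big(1+\frac{\pi_0y_1}a\Big),\qquad T_j=t_0\,\frac{1+\pi_0y_j/a}{1-y_{j-1}}\quad(j\ge2),\qquad\mathrm{FDP}=\frac{\pi_0y_k}{a+\pi_0y_k}. \tag{11}
$$

For any value of $\eta$ and any limit point of the FDP, put $\Delta=\mathrm{FDP}-\pi_0f_0/a$. Since $E(\pi_0f_0/a)=\alpha$, it remains to estimate $\Delta$.

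*Step 2: a global bound.* With $\varphi$ the standard normal density,
$$
e(t):=\frac{d\log f(t)}{d\log t}=\frac{\varphi(\zeta_t)}{\Phi(\zeta_t)}\cdot\frac{1-\Phi(x_t)}{\sqrt{1-\rho}\,\varphi(x_t)} . \tag{12}
$$
The inequalities $\varphi(\zeta)/\Phi(\zeta)\le1+|\zeta|$ and $1-\Phi(x_t)\le\varphi(x_t)/x_t$ give $0\le e(t)\le C(1+|Z|)$ on $J$.

If $\eta<1/2$, then (11) gives $0\le\log(T_k/t_0)\le C\eta$. Hence $0\le y_k-f_0\le C(1+|Z|)\eta^2$, and so
$$
|\Delta|\le C(1+|Z|)\eta^2. \tag{13}
$$
This also holds when $\eta\ge1/2$, because $\Delta$ is bounded.

*Step 3: the values of $Z$ that matter.* The function
$$
\Psi(\xi)=\frac{\xi^2}2+\frac{(1-\sqrt\rho\,\xi)_+^2}{1-\rho}
$$
has its minimum $\gamma$ at $\xi_0=2\sqrt\rho/(1+\rho)$. By strong convexity, $\Psi(\xi)\ge\gamma+(\xi-\xi_0)^2/2$. The normal tail bound gives
$$
f(t)^2\varphi(Z)\le\exp\{-x_t^2\,\Psi(Z/x_t)\}. \tag{14}
$$
Integrating (14) bounds $Ef_0^2$ from above, and restricting to $Z\in[\xi_0x,\xi_0x+1]$ bounds it from below. Together these give
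$$
Ef_0^2=\exp[-x^2\{\gamma+o(1)\}].
$$
As $t_0=\exp[-x^2\{1/2+o(1)\}]$, this proves the assertion on $D(\alpha)$.

Fix $\delta>0$ with $\sqrt\rho(\xi_0+\delta)<1$, and let $W=\{|Z/x-\xi_0|\le\delta\}$. Applying (14) at $t=2\alpha/\pi_0$ yields
$$
E\{(1+|Z|)\eta^2\,1_{W^c}\}\le\exp[-x^2\{\gamma+\delta^2/8+o(1)\}]=o(Ef_0^2). \tag{15}
$$

*Step 4: expansion on $W$.* Let $\epsilon$ denote any quantity that is $O(\delta)+o(1)$, uniformly on $W$ and over $t\in J$. On $W$ we have $\zeta_t\to-\infty$ uniformly. Mills' ratio and (12) give
$$
e(t)=\frac{1-\sqrt\rho\,Z/x}{1-\rho}+o(1)=\gamma+\epsilon .
$$
Thus $f(t)=f_0\,(t/t_0)^{\gamma+\epsilon}$ on $J$, and $\eta=O(f_0)=o(1)$.

By (11), $T_1/t_0\to\pi_0$ and $T_j/t_0\to1$ for $j\ge2$. Hence $y_k=(1+\epsilon)f_0$ and $y_{k-1}=(b_k+\epsilon)f_0$. Substituting these in (11) gives
$$
\log\frac{T_k}{t_0}=\Big(\frac{\pi_0}a+b_k+\epsilon\Big)f_0,\qquad y_k=f_0+\Big\{\gamma\Big(\frac{\pi_0}a+b_k\Big)+\epsilon\Big\}f_0^2 .
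$$
Finally, since $1-\gamma=\rho\gamma$,
$$
\Delta=\frac{\pi_0}a\Big\{\gamma b_k-(1-\gamma)\frac{\pi_0}a+\epsilon\Big\}f_0^2=\frac{\pi_0}a(C_k+\epsilon)f_0^2\qquad\text{on }W. \tag{16}
$$

The estimates (13) and (16) hold for every limit point of the FDP, and in particular for its lower and upper limits. Combine them with (15) and the inequality $f_0\le\eta$, and let $\alpha\to0$ and then $\delta\to0$. Both $E\liminf_m\mathrm{FDP}$ and $E\limsup_m\mathrm{FDP}$ are then of the form
$$
\alpha+\frac{\pi_0}a\{C_k+o(1)\}\,t_0D(\alpha)=\alpha\big[1+\{C_k+o(1)\}D(\alpha)\big].
$$
By Fatou's lemma, the lower and upper limits of $\mathrm{FDR}_k$ lie between these two expectations. ∎
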